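# A SHORT PROOF OF POLYHEDRALITY FOR THE CONVEX HULL OF THE NON-NEGATIVE INTEGER SOLUTIONS OF LINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of the theorem of Meyer and Wage that the non-negative integer solutions of a finite system of linear equations with real data have a polyhedral convex hull. Finitely many generators of the hull are obtained by one induction on the number of variables, without a reduction to rational data, Dickson's lemma, Hilbert bases, or a decomposition of the linear programming relaxation. The description of the hull by its extreme points and a rational cone is then deduced.

AMS Subject Classification: 90C10

Key Words: Integer hull, Polyhedral set, Irrational data

## 1. Introduction

When the feasible points of an integer program have a polyhedral convex hull (one described by finitely many weak linear inequalities), optimizing a linear function over them amounts to solving a linear program. In particular, a finite optimal value is always attained. Meyer [7] proved that the hull is polyhedral whenever the data are rational. Meyer and Wage [8] showed that rationality may be dropped for sets of the form

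$$S \equiv \{x \in \mathbb{R}^n \mid Ax = b,\ x \ge 0,\ x \text{ integer}\}. \tag{1}$$

That is, conv $S$ is polyhedral for every real $m \times n$ matrix $A$ and every $b \in \mathbb{R}^m$. This note gives a simpler proof of their theorem in the same generality.

Three earlier routes to the result should be mentioned. The proof in [8] converts the equations to rational ones, shows by a dominance lemma (Dickson's lemma [3]) that there are finitely many extreme points, and then applies a decomposition theorem from [7]. A variant in [8] avoids the first of these steps. A second route, once the data are rational, is the textbook proof of Meyer's theorem [1], [9, §16.2]. It splits the relaxation into a polytope and a cone with integer generators, and rounds down the multipliers of those generators. The third route, the shortest known to me, works directly with real data. One proves Dickson's lemma, applies it both to $S$ and to the non-zero solutions of the homogeneous problem, and shows by descent that every point of $S$ is a minimal point of $S$ plus a sum of minimal homogeneous solutions. For basis theorems of this kind see [4], [5].

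Each route thus rests on a separate finiteness theorem. Each then ends with two routine facts: non-negative integer solutions of $Ax = 0$ are recession directions of conv $S$, and a finitely generated convex set is polyhedral. The proof below keeps these two facts, both of which are proved here, and replaces everything else by one observation. If $d$ is the difference of *any* two distinct points of $S$, then steps of $\pm d$ carry every point of $S$ into one of finitely many slices on which a variable is fixed. No minimal solutions or infinite sequences are needed, and the arithmetic nature of $A$ and $b$ plays no part. The third route yields more, namely generation by integer sums. It is by settling for convex combinations that we can use an arbitrary $d$.

Two classical ideas are borrowed. Moving along a line to the boundary and then using induction is a standard way to show that a polyhedron is finitely generated; see Kaibel [6]. Covering the integer points that have a small coordinate by finitely many slices is the device in the usual inductive proof of Dickson's lemma. The contribution here is only their combination into a direct proof, which I have not seen elsewhere.

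## 2. A Finite Representation

This section contains the complete proof of polyhedrality. Let

$$S_0 \equiv \{x \mid Ax = 0,\ x \ge 0,\ x \text{ integer}\},$$

and let cone $D$ denote the set of finite non-negative linear combinations of elements of $D$. By convention, $\operatorname{cone} \emptyset = \{0\}$, $\operatorname{conv} \emptyset = \emptyset$, and $\mathbb{R}^0$ is a single point.

**Theorem 1:** Let $S$ be given by (1), with $A$ and $b$ real. Then there are finite sets $F \subseteq S$ and $D \subseteq S_0$ such that

$$\operatorname{conv} S = \operatorname{conv} F + \operatorname{cone} D. \tag{2}$$

**Proof:** If $r \in S_0$, then $S + r \subseteq S$. Hence $\operatorname{conv} S + tr \subseteq \operatorname{conv} S$ for all integers $t \ge 0$, and by convexity for all real $t \ge 0$. Therefore

$$\operatorname{conv} S + \operatorname{cone} S_0 \subseteq \operatorname{conv} S, \tag{3}$$

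so it suffices to find finite $F \subseteq S$ and $D \subseteq S_0$ for which the convex set $P \equiv \operatorname{conv} F + \operatorname{cone} D$ contains $S$.

We use induction on $n$. If $S$ has at most one point, as it does when $n = 0$, take $F = S$ and $D = \emptyset$. Otherwise let $d$ be the difference of two distinct points of $S$, in an order that gives $d$ a positive component. Then $d$ is integer and $Ad = 0$. The set

$$B \equiv \{x \in S \mid x_i < |d_i| \text{ for some } i\}$$

is the union of the finitely many slices $\{x \in S \mid x_i = k\}$ with $k$ an integer and $0 \le k < |d_i|$. Substituting $x_i = k$ into $Ax = b$ turns such a slice into a set of the form (1) in $n-1$ variables. Apply the induction hypothesis to each slice, restore the $i$-th coordinate (as $k$ in the points and as $0$ in the directions), and take unions. This gives finite $F \subseteq S$ and $D \subseteq S_0$ with $B \subseteq P$. If $d \ge 0$, put $d$ into $D$ as well.

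Now let $x \in S$. Subtract $d$ from $x$ as many times as non-negativity permits, possibly zero times. Since $d$ has a positive component, this stops at a point $y = x - pd \in S$ with $y_i < d_i$ for some $i$. Thus $y \in B \subseteq P$.

If $d \ge 0$, then $d \in D$, so $x = y + pd \in P$. If not, $d$ has a negative component, so repeated addition of $d$ likewise stops at a point $z = x + qd \in B$. Then $x$ lies on the segment joining $y$ and $z$, and again $x \in P$. ∎

The passage from generators to inequalities is Weyl's theorem. Its standard proof by Fourier–Motzkin elimination (see [9]) is included so that nothing needs to be quoted.

**Corollary 1 (Meyer and Wage):** For all real $A$ and $b$, the convex hull of the set (1) is polyhedral, and it can be described by rational inequalities.

**Proof:** By (2), $x \in \operatorname{conv} S$ if and only if there are $\lambda$ and $\mu$ with

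$$x = \sum_{f \in F} \lambda_f f + \sum_{r \in D} \mu_r r, \qquad \sum_{f \in F} \lambda_f = 1, \qquad \lambda \ge 0, \quad \mu \ge 0.$$

Regard this as a finite system of rational inequalities in $(x, \lambda, \mu)$. To eliminate a variable $t$, write the inequalities containing it as $\ell_j \le t$ or $t \le u_k$, where $\ell_j$ and $u_k$ are affine in the other variables, and replace them by all the inequalities $\ell_j \le u_k$. The new system is finite and rational, and it holds exactly when a suitable $t$ exists. Eliminating the components of $\lambda$ and $\mu$ in turn leaves the required system in $x$. ∎

**Example 1:** Let $S$ be defined by the equation

$$x_1 + x_2 - 2x_3 + \sqrt{2}\,x_4 = -1.$$

The feasible points $(1,0,1,0)$ and $(0,1,1,0)$ give $d = (1,-1,0,0)$. Every point of $S$ therefore lies between a point of the slice $x_1 = 0$ and a point of the slice $x_2 = 0$.

Within the slice $x_2 = 0$, the points $(3,0,2,0)$ and $(1,0,1,0)$ give the non-negative direction $(2,0,1,0)$. This leads to the further slices $x_1 = 0$, $x_1 = 1$ and $x_3 = 0$. The first and third are empty, and the second is the single point $(1,0,1,0)$. Treating the original slice $x_1 = 0$ symmetrically, we obtain

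$$\operatorname{conv} S = \operatorname{conv}\{(1,0,1,0),\ (0,1,1,0)\} + \operatorname{cone}\{(2,0,1,0),\ (0,2,1,0)\}.$$

## 3. Structural Properties

Meyer and Wage also identify the two summands in (2): they may be taken to be the convex hull of the extreme points and the cone of a rational system defining $S$ [8, Theorem 3]. We now recover this sharper statement by standard arguments, none of which is needed for polyhedrality. Throughout, $S$ is given by (1) with real data, and

$$E \equiv \{x \mid x \text{ is an extreme point of } \operatorname{conv} S\}.$$

**Lemma 1:** $E$ is a finite subset of $S$, and $\operatorname{conv} S = \operatorname{conv} E + \operatorname{cone} S_0$.

**Proof:** Put $C = \operatorname{cone} S_0$. By (2) and (3), $\operatorname{conv} S = \operatorname{conv} F + C$ for some finite $F \subseteq S$. Choose such an $F$ with as few elements as possible. We show that $F = E$.

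Let $e \in E$, and write $e = y + r$ with $y \in \operatorname{conv} F$ and $r \in C$. Then $e$ is the midpoint of the points $y$ and $y + 2r$ of conv $S$, so $r = 0$. Hence $e \in \operatorname{conv} F$, and since $e$ is extreme, $e \in F$.

Conversely, suppose that $f \in F$ is the midpoint of $u, v \in \operatorname{conv} S$. Averaging representations of $u$ and $v$ gives $f = \sum_{g \in F} \lambda_g g + r$, with convex weights $\lambda_g$ and $r \in C$. If $\lambda_f < 1$, solving for $f$ shows that $f \in \operatorname{conv}(F \setminus \{f\}) + C$. Then $f$ could be removed from $F$, contrary to the choice of $F$. So $\lambda_f = 1$, and both representations put all their weight on $f$. Since the elements of $C$ are non-negative, $u \ge f$ and $v \ge f$. This forces $u = v = f$, so $f \in E$. ∎

The argument for the next lemma is the one used in [8, Lemma 4 and Theorem 5].

**Lemma 2:** If $A'$ is rational and $K' \equiv \{x \mid A'x = 0,\ x \ge 0\}$, then $K' = \operatorname{cone}(K' \cap \mathbb{Z}^n)$.

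**Proof:** The right side is clearly contained in $K'$. For the converse we use induction on the number of positive components of $x \in K'$, the case $x = 0$ being trivial. The subspace

$$\{r \mid A'r = 0,\ r_i = 0 \text{ whenever } x_i = 0\}$$

contains $x$ and has a rational basis. It therefore contains a rational $r$ so close to $x$ that $r_i > 0$ whenever $x_i > 0$. After scaling, $r \in K' \cap \mathbb{Z}^n$. Let $t = \min\{x_i / r_i \mid r_i > 0\}$. Then $x - tr$ lies in $K'$ and has fewer positive components than $x$, so the induction hypothesis applies to it. ∎

**Theorem 2:** There are rational $A'$ and $b'$ such that

$$S = \{x \mid A'x = b',\ x \ge 0,\ x \text{ integer}\}. \tag{4}$$

For every such pair, $\operatorname{conv} S = \operatorname{conv} E + K'$, where $K' = \{x \mid A'x = 0,\ x \ge 0\}$.

**Proof:** If $S$ is empty, use the equation $0x = 1$. Otherwise the affine hull of $S$ is spanned by finitely many integer points, so it is the solution set of a rational system $A'x = b'$. This affine hull contains $S$ and is contained in $\{x \mid Ax = b\}$, which gives (4).

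For any rational pair satisfying (4), Lemma 1 applied to that pair gives $\operatorname{conv} S = \operatorname{conv} E + \operatorname{cone}(K' \cap \mathbb{Z}^n)$. By Lemma 2, the last cone is $K'$. ∎

Finally, consider the inequality-constrained set $\{x \mid Ax \le b,\ x \ge 0,\ x \text{ integer}\}$. If $A$ is rational, we may scale the rows to make $A$ integer, round the right-hand side down, and add non-negative integer slack variables. Theorem 1 applies to the resulting equations. Deleting the slack coordinates from $F$ and $D$ gives finitely many generators for the hull of the original set, which is then polyhedral as in Corollary 1.

For irrational $A$ this conclusion can fail, as is well known [7], [8]. Consider the constraint $x_2 \le \sqrt{2}\,x_1$ (see [2, Example 1.1]). The hull contains $(1, \rho)$ for every rational $\rho$ with $0 \le \rho < \sqrt{2}$. It omits $(1, \sqrt{2})$, because the origin is the only integer point at which the constraint is tight, and so it is not closed. The proof of Theorem 1 does not apply here because the difference of two feasible points need not satisfy $Ad = 0$.
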